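\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=4cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\tilde X}
\newcommand{\zero}{\boldsymbol 0}
\newcommand{\one}{\boldsymbol 1}

\title[Stabilising a Hawkes process by strong inhibition]{Stabilising a discrete-time Hawkes process by strong inhibition: an exact condition for every memory length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the discrete-time Hawkes process with memory of length $p$: given the past, $\tX_n$ has the Poisson law of mean
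\[
\left(a_1\tX_{n-1}+\cdots+a_p\tX_{n-p}+\lambda\right)_+ .
\]
Suppose that some coefficients are prescribed and positive, and that all the others are to be chosen very negative. For every $p$ and every pattern of signs, we determine when this can make the process stable. The inhibitory lags are the moves of a subtraction game, and the positive coefficients define a growth rate $\rho$ along the cycles of losing positions of this game. Arbitrarily strong stabilising inhibitions exist if and only if $\rho<1$. In that case the process is geometrically ergodic whenever the inhibition is strong and increases quickly enough with the lag. An example shows that strength alone does not suffice. The proof uses the Poisson fluctuations in an essential way. For $p=8$ it gives geometrically ergodic processes whose deterministic counterpart has exponentially growing solutions and whose stationary mean is infinite.
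\end{abstract}

\maketitle

\section{Introduction}

A Hawkes process \cite{Hawkes} is a point process in which each event modifies the rate of later events. When all interactions are excitatory, the process has a branching structure, and its stability is decided by a mean number of offspring. Inhibition destroys this structure. The classical sufficient conditions for stability then either replace the interaction by its absolute value \cite{BM} or discard its negative part \cite{CGMT}, so they cannot detect a stabilising effect of inhibition. Such an effect has been proved in particular models, for instance with two populations \cite{RL}. On the other hand, Baeumer and Kresin \cite{BK} recently showed that no algorithm decides the stability of multivariate continuous-time Hawkes processes with inhibition. It is therefore of interest to find large classes of models for which an exact and computable condition exists.

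Costa, Maillard and Muraro \cite{CMM2,CMM3} proposed to study the question in discrete time. Given $a_1,\dots,a_p\in\R$, $\lambda>0$ and initial values $\tX_{1-p},\dots,\tX_0\in\N$, their process is defined by
\begin{equation}\label{eq:model}
\tX_n\sim\mathcal P(s_n)\ \text{ given the past},\qquad s_n:=\Big(\lambda+\sum_{i=1}^p a_i\tX_{n-i}\Big)_+,\qquad n\ge1,
\end{equation}
where $\mathcal P(s)$ is the Poisson law of mean $s$. They classified the case $p=2$ up to a boundary curve, and obtained partial results for $p=3$. In \cite[Section~2.1]{CMM3} they ask whether a coefficient larger than one can be compensated by taking the other coefficients sufficiently negative, and they describe the case of general $p$ as out of reach.

In this paper, we answer that question for every $p$ and for any number of prescribed positive coefficients. The answer comes from combinatorial game theory. Let $I$ be the set of the remaining lags, all of which are to be inhibitory. If the inhibition were infinitely strong, events could occur at time $n$ exactly when none occurred at the times $n-j$, $j\in I$. This is the rule which defines the losing positions of the \emph{subtraction game} with set of moves $I$. The rule has finitely many periodic solutions. Along each of them the excitation acts as a periodic linear recurrence, and we let $\rho$ be the largest of the resulting growth rates. We prove that
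\begin{center}
\emph{there are arbitrarily strong inhibitions which make the process stable\\ if and only if $\rho<1$.}
\end{center}
When $\rho<1$, the choice $a_j=-K^j$, $j\in I$, works for all large $K$. When $\rho\ge1$, every sufficiently strong inhibition fails.

The difficulty is that a finite inhibition does not act as an all-or-nothing rule. A small count multiplied by a large negative coefficient may almost cancel the excitation. This produces another small count, and the situation can repeat forever. The deterministic version of \eqref{eq:model} can have solutions of this kind which grow exponentially although $\rho<1$. Consequently, the usual method of deducing stability from that of a deterministic system, as in \cite{DMW} or \cite[Section~6]{BK}, cannot prove the result. We show instead that, when the inhibition increases quickly with the lag, such trajectories require a precision which Poisson variables do not have.

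Two complements accompany the main theorem. First, we construct a case with $\rho<1$ in which some arbitrarily strong inhibitions give a transient process, so a condition on their relative sizes is unavoidable. Second, we show that the growing solutions destroyed by the noise remain visible in the stationary law. With memory $8$, a geometrically ergodic process can have infinite moments of arbitrarily small order.

\section{Main results}

\subsection{The general setting}
We work with the Markov chain $X_n:=(\tX_n,\dots,\tX_{n-p+1})\in\N^p$, and $|\cdot|$ denotes the maximum norm. The state $\zero$ can be reached from any state in $p$ steps, and the chain can stay there. Let $\tau_0:=\inf\{n\ge1:X_n=\zero\}$. A stationary law $\pi$ exists if and only if $\E_{\zero}[\tau_0]<\infty$. We then call the process \emph{stable}. In that case $\pi$ is unique, and for $f\ge0$,
\begin{equation}\label{eq:cycleformula}
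\pi(f)=\pi(\zero)\,\E_{\zero}\Big[\sum_{0\le n<\tau_0}f(X_n)\Big].
\end{equation}
The chain is \emph{geometrically ergodic} if, from every initial state, the law of $X_n$ converges exponentially fast to $\pi$ in total variation. It is \emph{transient} if $\P_{\zero}(\tau_0=\infty)>0$. The \emph{skeleton} of the process is the recurrence
\begin{equation}\label{eq:skeleton}
x_n=(a_1x_{n-1}+\cdots+a_px_{n-p})_+ .
\end{equation}

Throughout, $\{1,\dots,p\}$ is partitioned into two nonempty sets $E$ and $I$, with
\[
a_i>0\quad(i\in E),\qquad a_j=-M_j<0\quad(j\in I).
\]
We call $(a_i)_{i\in E}$ the \emph{excitation} and $(M_j)_{j\in I}$ the \emph{inhibition}.

\begin{definition}
Let $K\ge1$. The inhibition is \emph{$K$-strong} if $M_j\ge K$ for all $j\in I$. It is \emph{$K$-graded} if, in addition, $M_{j'}\ge KM_j$ for all $j<j'$ in $I$.
\end{definition}

For example, $M_j=K^j$ is $K$-graded. The two notions coincide when $I$ has one element.

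\subsubsection*{Existing results}
For general $p$, the chain is geometrically ergodic if $\sum_{i\in E}a_i<1$ \cite[Theorem~2.1]{CMM3}. For $p=3$, write $(a,b,c)=(a_1,a_2,a_3)$. The chain is geometrically ergodic if $b,c<0$ and $X^3-aX^2-bX-c$ has negative discriminant \cite[Theorem~2.2]{CMM3}. It is transient if $a,b<0$ and $c>1$, or if $b>1$ and $ab+c<0$ \cite[Proposition~2.4]{CMM3}. Thus the position of an excitation matters as much as its size. The next definition describes this dependence for all $p$.

\subsection{Subtraction games and the growth rate}
In the subtraction game with set of moves $I$, two players alternately remove from a heap a number of tokens which belongs to $I$. A position is losing when no move leads to a losing position. The set $S$ of losing positions therefore satisfies
\begin{equation}\label{eq:game}
n\in S\quad\Longleftrightarrow\quad n-j\notin S\ \text{ for all }j\in I .
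\end{equation}
Golomb \cite{Golomb} described this rule as a shift register. We need its solutions for all initial conditions, a setting studied by Mikl\'os and Post \cite{MP}.

A \emph{cycle} is a periodic set $S\subset\Z$ which satisfies \eqref{eq:game} for all $n\in\Z$. A cycle is determined by its intersection with $\{1,\dots,p\}$, so there are at most $2^p$ cycles, and there is at least one. To a cycle $S$ of period $q$ we associate the linear recurrence
\begin{equation}\label{eq:linear}
u_n=\one_S(n)\sum_{i\in E}a_iu_{n-i}.
\end{equation}
Let $\mathbf B_n$ be the nonnegative matrix which sends $(u_{n-1},\dots,u_{n-p})$ to $(u_n,\dots,u_{n-p+1})$. Writing $\operatorname{spr}$ for the spectral radius, we define
\[
\rho_S:=\operatorname{spr}(\mathbf B_q\cdots\mathbf B_1)^{1/q},\qquad \rho:=\max_{S\text{ cycle}}\rho_S .
\]
The number $\rho$ is computed from finitely many matrices, and involves neither $\lambda$ nor the values $M_j$. We call \emph{gaps} the differences between consecutive elements of $S$. A gap larger than $p$ forces $\rho_S=0$. Two elements of $S$ at distance at most $p$ differ by an element of $E$.

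\subsection{Recurrence and transience}
Set
\begin{equation}\label{eq:constants}
\alpha:=\min\Big(1,\min_{i\in E}a_i\Big),\qquad A:=1+\sum_{i\in E}a_i,\qquad K_0:=\frac{14p\,(p+2)^{4p}A^{p+1}}{\alpha}.
\end{equation}
We have not tried to optimise $K_0$. Our main result is the following.

\begin{thm}\label{thm:main}
For every $p\ge2$, every partition $(E,I)$, every excitation and every $\lambda>0$:
\begin{enumerate}
\item if $\rho<1$ and the inhibition is $K_0$-graded, then $(X_n)$ is geometrically ergodic;
\item if $\rho=1$ and the inhibition is $K_0$-strong, then $(X_n)$ has no stationary law;
\item if $\rho>1$ and the inhibition is $K_0$-strong, then $(X_n)$ is transient.
\end{enumerate}
\end{thm}

Part (1) is proved in Section~\ref{sec:rec}, and parts (2) and (3) in Section~\ref{sec:unstable}. The announced criterion follows at once.

\begin{cor}\label{cor:main}
Fix $(E,I)$, an excitation and $\lambda>0$. Then $\rho<1$ if and only if, for every $K$, some $K$-strong inhibition makes the process stable.
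\end{cor}

\subsection{Examples}

\subsubsection*{One excitatory lag}
Let $E=\{k\}$. A cycle with $\rho_S>0$ must be a translate of $k\Z$, and $k\Z$ is a cycle exactly when $2k>p$. Hence $\rho=0$ if $2k\le p$, and $\rho=a_k^{1/k}$ otherwise. A single coefficient $a_k\ge1$ can thus be compensated by arbitrarily strong inhibitions if and only if it lies in the first half of the memory.

\subsubsection*{Memory three}
Listing the cycles gives the following table.
\[
\begin{array}{c|cccccc}
\text{signs of }(a,b,c)&(+,-,-)&(-,+,-)&(-,-,+)&(+,+,-)&(-,+,+)&(+,-,+)\\ \hline
\rho&0&b^{1/2}&c^{1/3}&b^{1/2}&b^{1/2}&(ac)^{1/4}
\end{array}
\]
The first three columns agree with \cite{CMM3}. The last shows that an arbitrarily large $c$ can be compensated when $0<a<1/c$. Conjecture~2.5 of \cite{CMM3} predicts ergodicity when $b\le1$, $c<0$ and the discriminant is negative. The discriminant is negative when $c$ is sufficiently negative. For such $c$ and for $a>0$, the fourth column confirms the conjecture when $0<b<1$, and shows that it fails at the endpoint $b=1$.

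\subsubsection*{Competing cycles}
Let $p=6$ and $I=\{2,3,5\}$. By \eqref{eq:game}, the gaps $1,4,6$ are followed by the gaps $6,4,1$ respectively. Up to translation the cycles are $\{0,1\}+7\Z$ and $4\Z$, so the condition $\rho<1$ reads
\[
a_1a_6<1\qquad\text{and}\qquad a_4<1 .
\]
Only the first cycle occurs in the game with its usual initial condition.

\subsection{Resonant inhibitions}
In Theorem~\ref{thm:main}(1), ``graded'' cannot be replaced by ``strong'', whatever the constant.

\begin{thm}\label{thm:resonance}
Let $p=21$, $E=\{10,12,17,18,21\}$, $a_{10}=a_{12}=a_{17}=a_{18}=1/2$ and $a_{21}=2$. Then $\rho=2^{-1/11}<1$. Nevertheless, for every $K$ there is a $K$-strong inhibition for which $(X_n)$ is transient for all $\lambda>0$.
\end{thm}

The proof is given in Section~\ref{sec:resonance}.

\subsection{Tails of the stationary law}
If $(x_n)$ solves \eqref{eq:skeleton}, then $(t^nx_n)$ solves the same equation with coefficients $t^ia_i$. This change multiplies $\rho$ by $t$. We will prove Theorem~\ref{thm:main}(1) along this whole family, which has the following consequence.

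\begin{thm}\label{thm:tails}
Let $p=8$ and $I=\{4,5,6,8\}$. Then $\rho=0$ for every excitation. Fix an excitation and a $K$-graded inhibition, where $K$ is large enough in terms of the excitation. There are constants $t_0,C>1$ such that, for all $t\ge t_0$ and $\lambda>0$, the process with coefficients $(t^ia_i)_{1\le i\le 8}$ has the following properties:
\begin{enumerate}
\item it is geometrically ergodic, and $\E_\pi[\tX_0^\theta]<\infty$ for some $\theta>0$;
\item its skeleton has a nonnegative solution which grows exponentially;
\item $\E_\pi[\tX_0^\theta]=\infty$ for every $\theta>C/\log t$.
\end{enumerate}
In particular, the stationary mean is infinite for large $t$.
\end{thm}

This is proved in Section~\ref{sec:tails}. Stability without stability of the deterministic model is known for queueing networks \cite{Bramson}. Heavy tails have been found, through other mechanisms, for quadratic Hawkes processes \cite{ABB} and at the unit root of softplus count autoregressions \cite{LZ}.

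Our results do not cover moderate inhibitions or vanishing coefficients, and we do not separate null recurrence from transience when $\rho=1$.

\section{Recurrence: proof of Theorem~\ref{thm:main}(1)}\label{sec:rec}

Theorem~\ref{thm:main}(1) is the case $t=1$ of the following statement.

\begin{prop}\label{prop:rec}
Suppose that the inhibition is $K_0$-graded. Let $\lambda>0$, and let $t\ge1$ satisfy $t\rho<1$. Then the chain with coefficients $(t^ia_i)_{1\le i\le p}$ is geometrically ergodic, and its stationary law has a finite moment of some positive order.
\end{prop}

We first show that the times at which inhibition and excitation are comparable form at most $p$ lines of descent, and that no new line is ever created. We then show that a long-lived line determines its initial count almost exactly. This argument is inspired by the anti-integrable limit of Aubry and Abramovici \cite{AA}. The Poisson noise therefore ends all the lines, much as noise prevents convergence to unstable points in stochastic approximation \cite{Pemantle}. From then on, the process follows the game.

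In this section,
\[
\delta:=\frac{\alpha}{4p},\qquad Q:=(p+2)^4,\qquad B:=AQ,\qquad M:=\max_{j\in I}M_j .
\]
By \eqref{eq:constants},
\begin{equation}\label{eq:K}
K_0\,\delta A^{-p}>A,\qquad K_0\ge14pAB^p .
\end{equation}

\subsection{Silent, free and contested times}
For a nonnegative sequence $x=(x_n)_{1-p\le n\le T}$ and $n\ge1$, put
\[
w_n:=\max_{1\le i\le p}x_{n-i},\qquad \ell_n:=\sum_{i=1}^pa_ix_{n-i}.
\]
Let $0<\varepsilon\le\alpha/4$. We say that $x$ is \emph{$\varepsilon$-regular} if, for $1\le n\le T$,
\begin{equation}\label{eq:regular}
w_n>0,\qquad |x_n-(\ell_n)_+|\le\varepsilon w_n,\qquad\text{and}\qquad x_n=0\ \text{ whenever }\ell_n\le-w_n .
\end{equation}
Such a sequence satisfies $x_n\le Aw_n$, and hence $w_{n+1}\le Aw_n$.

For $1\le n\le T$ and $m\in n-I$, the relative inhibition exerted by $m$ on $n$ is
\[
r(m,n):=M_{n-m}\,x_m/w_n .
\]
Let $r_n:=\max_{m\in n-I}r(m,n)$. We call the time $n$ \emph{silent} if $r_n>A$, \emph{free} if $r_n<\delta$, and \emph{contested} otherwise. If $n$ is contested and $r(m,n)\ge\delta$, we say that $m$ is a \emph{parent} of $n$ and that $n$ is a \emph{child} of $m$. Every contested time has a parent, and $x_m>0$ for every parent $m$.

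\begin{lemma}\label{lem:types}
For an $\varepsilon$-regular sequence, the following holds.
\begin{enumerate}
\item If $n$ is silent, then $x_n=0$. If $n$ is free, then $x_n\ge\alpha w_n/2$.
\item If $m$ is free, then every $n\in m+I$ with $n\le T$ is silent.
\item Every parent $m\ge1$ is contested.
\item If $m+j$ is a child of $m$, then $m+j'$ is silent for every $j'\in I$ with $j<j'\le T-m$. In particular, each time has at most one child.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $n$ is silent, then $\ell_n\le(A-1)w_n-Aw_n=-w_n$. If $n$ is free, the maximum $w_n$ cannot be attained at an inhibitory lag, since this would give $r_n\ge K_0$. Hence $\ell_n\ge(\alpha-p\delta)w_n=3\alpha w_n/4$. Both claims now follow from \eqref{eq:regular}.

(2) By (1) and \eqref{eq:K}, we have $r(m,n)\ge K_0(\alpha/2)w_m/w_n\ge K_0\delta A^{-p}>A$.

(3) A parent is not silent by (1), and not free by (2).

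(4) Since the inhibition is graded,
\[
r(m,m+j')\ge K_0\,r(m,m+j)\,\frac{w_{m+j}}{w_{m+j'}}\ge K_0\,\delta A^{-p}>A. \qedhere
\]
\end{proof}

For $0\le n\le T$, let $\kappa_n$ be the number of times $m\le n$ which have a child after time $n$.

\begin{lemma}\label{lem:count}
The sequence $(\kappa_n)$ is nonincreasing, and $\kappa_0\le p$. If $n$ is contested and $\kappa_n=\kappa_{n-1}$, then $n$ has exactly one parent and one child. If $\kappa_n=0$, then no time after $n$ is contested.
\end{lemma}

\begin{proof}
The bound on $\kappa_0$ is clear. Since children are unique,
\[
\kappa_n-\kappa_{n-1}=\one_{\{n\text{ has a child}\}}-\#\{\text{parents of }n\}.
\]
A time $n\ge1$ which has a child is contested, so it has a parent. This proves the monotonicity and the second claim. Finally, if there were contested times after $n$, the first of them would have a parent $m\le n$ by Lemma~\ref{lem:types}(3), so that $\kappa_n\ge1$.
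\end{proof}

\subsection{Rigidity of relays}

\begin{definition}
An integer interval $J=[m,m+h]\subset[1,T]$ is a \emph{relay} for $x$ if $m$ is contested and every contested time in $J$ has exactly one parent and one child, which may lie outside $J$. The \emph{pattern} of the relay records the type of each $n\in J$ and, for contested $n$, the lag $j(n)\in I$ from $n$ to its child.
\end{definition}

There are at most $(p+2)^{h+1}$ patterns on $J$. The next lemma is the key estimate.

\begin{lemma}\label{lem:rigid}
Let $x,x'$ be $\varepsilon$-regular sequences which coincide before time $m$. Suppose that $J=[m,m+h]$ is a relay for both, with the same pattern. Put $d_n:=|x_n-x'_n|$ and $\Delta_n:=|\ell_n-\ell'_n|$. Assume that, for some $\zeta\ge0$ and all non-silent $n\in J\setminus\{m\}$,
\begin{equation}\label{eq:twosided}
d_n\le2\Delta_n+\zeta,\qquad \Delta_n\le2d_n+\zeta .
\end{equation}
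Then $d_m\le C\big(\zeta+Q^{-h}\max(x_m,x'_m)\big)$, where $C$ depends only on $a_1,\dots,a_p$.
\end{lemma}

\begin{proof}
Relabel the times so that $m=0$. For contested $k\in J$ put $y_k:=M_{j(k)}d_k$, and let
\[
Y:=\max_{k\in J\text{ contested}}B^{-k}y_k,\qquad D:=\max_{n\in J}B^{-n}d_n .
\]
Note that $d_n=0$ if $n<0$ or if $n\in J$ is silent.

Let $n\in J$ be non-silent, and let $k=n-j$ with $j\in I$ and $d_k\ne0$. Then $k\in J$, and Lemma~\ref{lem:types}(2) and (4) show that $k$ is contested and $j\le j(k)$. Therefore
\begin{equation}\label{eq:weak}
M_jd_k\le y_k/K_0\qquad\text{unless $n$ is the child of $k$.}
\end{equation}

\emph{Step 1: a free time is controlled by its past.} If $n\in J$ is free, \eqref{eq:weak} gives $\Delta_n\le B^{n-1}(AD+pY/K_0)$. As $B\ge4A$, we deduce from \eqref{eq:twosided} that
\[
B^{-n}d_n\le D/2+pY/K_0+\zeta .
\]
The same bound holds at silent times, and at contested times, where $B^{-n}d_n\le Y/K_0$. Hence
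\begin{equation}\label{eq:D}
D\le2pY/K_0+2\zeta .
\end{equation}

\emph{Step 2: a contested time is controlled by its child.} Let $k\in J$ be contested, with child $n\in J$. Then $k$ is the only parent of $n$. We isolate its contribution to $\ell_n-\ell_n'$ and apply \eqref{eq:weak} to the other inhibitory terms:
\[
y_k\le\Delta_n+B^n(AD+pY/K_0)\le B^n\big((A+2)D+pY/K_0\big)+\zeta .
\]
Using $n-k\le p$, \eqref{eq:D} and \eqref{eq:K}, we obtain
\[
B^{-k}y_k\le 7pAB^p\,Y/K_0+7AB^p\zeta\le Y/2+7AB^p\zeta .
\]
If the child of $k$ lies beyond $J$, then $k>h-p$, and $B^{-k}y_k\le MB^{p-h}\max_Jd_n$. Altogether,
\[
d_0\le Y\le14AB^p\zeta+MB^{p-h}\max_{n\in J}d_n .
\]

\emph{Step 3: the boundary term.} The time $0$ is a parent of $j(0)$, so $w_{j(0)}\le Mx_0/\delta$. It follows that $x_n\le A^hMx_0/\delta$ for all $n\in J$, and similarly for $x'$. Since $A^hB^{-h}=Q^{-h}$, the lemma is proved.
\end{proof}

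\subsection{Descent from a large state}
We now consider the chain of Proposition~\ref{prop:rec}, and $s_n$ denotes its intensity. Constants may depend on $a_1,\dots,a_p$, $t$ and $\lambda$. For an initial state of norm $N$, let
\[
\sigma:=\inf\{n\ge1:|X_n|\le N^{9/10}\}.
\]

\begin{lemma}\label{lem:descent}
There is a constant $C_0$ such that, for all large $N$ and every initial state of norm $N$,
\[
\P(\sigma>T)\le2N^{-1/5},\qquad\text{where }T:=\lceil C_0\log N\rceil .
\]
\end{lemma}

\begin{proof}
Fix $\rho'\in(\rho,1/t)$. There are finitely many cycles, and their translates are cycles. By the spectral radius formula, there is a common period $q$ such that any $q$ consecutive steps of any recurrence \eqref{eq:linear} multiply the norm by at most $(\rho')^q/2$. We can therefore fix $\varepsilon\le\alpha/4$ so small that, for every cycle $S$ and every $n$,
\begin{equation}\label{eq:contract}
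\Big|x_k-\one_S(k)\sum_{i\in E}a_ix_{k-i}\Big|\le\varepsilon w_k\ \text{ for }n\le k<n+q
\quad\Longrightarrow\quad w_{n+q}\le(\rho')^qw_n .
\end{equation}
The constant $C_0$ will be chosen in Step 4. Put $x_n:=t^{-n}\tX_n$ and $\Lambda:=tA$. Then
\[
s_n=(\lambda+t^n\ell_n)_+,\qquad w_1\le t^pN,\qquad |X_{n-1}|\le t^nw_n .
\]
If \eqref{eq:regular} holds before time $n$, then $s_n\le\lambda+\Lambda^{n+p}N$. If it also holds at time $n$, then $\tX_n\le\Lambda^{n+p}N$. Choose a constant $L$ such that $\lambda+\Lambda^{T+p}N\le N^L$ for large $N$.

\emph{Step 1: the trajectory is regular.} We realise the process as $\tX_n=\Pi_n(s_n)$, where the $\Pi_n$ are independent Poisson processes of rate one. Let $\eta:=\varepsilon/(2A)$, and let $G_n$ be the event that
\begin{equation}\label{eq:G}
|\Pi_n(u)-\Pi_n(v)-(u-v)|\le\eta|u-v|+\log^2N\qquad\text{for all }u,v\in[0,N^L].
\end{equation}
Let $G:=G_1\cap\dots\cap G_T$. By Lemma~\ref{lem:poisson}, $\P(G^c)\le1/N$ for large $N$.

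On $G\cap\{\sigma>T\}$ the sequence $x$ is $\varepsilon$-regular, by induction on $n$. Indeed $t^nw_n\ge N^{9/10}$, so $\ell_n\le-w_n$ implies $s_n=0$. Moreover, \eqref{eq:G} with $v=0$ gives
\[
|x_n-(\ell_n)_+|\le\eta Aw_n+t^{-n}(2\lambda+\log^2N)\le\varepsilon w_n .
\]

\emph{Step 2: long relays are unlikely.} Call a relay $[m,m+h]$ \emph{long} if $Q^h\le\tX_m<Q^{h+1}$. Let $H$ be the event that $G$ holds, $\sigma>T$, and $x$ has a long relay. We claim that $\P(H)\le N^{-1/5}$ for large $N$.

Fix $m$, $h$ and a pattern. Condition on all the $\Pi_n$ with $n\ne m$, and suppose that $G_n$ holds for these $n\le T$. The trajectory is now a function of $\tX_m$, whose conditional law is $\mathcal P(s_m)$. Let $\mathcal V$ be the set of values of $\tX_m$ for which $x$ is $\varepsilon$-regular and $[m,m+h]$ is a long relay with the given pattern.

Compare the trajectories given by $v,v'\in\mathcal V$. A non-silent time $n\in(m,m+h]$ is free or is a parent, so both counts are positive at that time. Both intensities are then positive, and
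\[
|s_n-s_n'|=t^n\Delta_n .
\]
Thus \eqref{eq:G} implies \eqref{eq:twosided} with $\zeta=2t^{-m}\log^2N$. Multiplying the conclusion of Lemma~\ref{lem:rigid} by $t^m$, we find $|v-v'|\le C(2\log^2N+Q)$. Hence $\mathcal V$ has at most $C\log^2N$ elements.

Every Poisson law gives to an integer $v\ge1$ a mass at most $e^{-v}v^v/v!\le v^{-1/2}$. The conditional probability of $\{\tX_m\in\mathcal V\}$ is therefore at most $CQ^{-h/2}\log^2N$.

Finally, on $H$ the first time $m$ of a long relay has a child $n$, so that
\[
\tX_m\ge t^m\delta w_n/M\ge cN^{9/10}.
\]
Summing over $m$, $h$ and the patterns, and recalling that $p+2=Q^{1/4}$, we get
\[
\P(H)\le CT\log^2N\sum_{h:\,Q^{h+1}\ge cN^{9/10}}Q^{-h/4}\le CN^{-9/40}\log^3N .
\]
This proves the claim.

\emph{Step 3: the contested times disappear.} We work on $(G\cap\{\sigma>T\})\setminus H$. Put
\[
\varphi(n):=\big\lceil(n+2p)(1+\log_Q\Lambda)+\log_QN\big\rceil .
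\]
Suppose that $\varphi(n)\le T$ and $\kappa_{\varphi(n)}=\kappa_n\ge1$. Then there is a contested time $m\in(n,n+p]$. By Lemma~\ref{lem:count}, every contested time in $(n,\varphi(n)]$ has exactly one parent and one child. In particular $1\le\tX_m\le\Lambda^{m+p}N$. With $h:=\lfloor\log_Q\tX_m\rfloor$ we have $m+h\le\varphi(n)$, so $[m,m+h]$ is a long relay. This is excluded.

Hence $\kappa$ decreases strictly between $n$ and $\varphi(n)$, as long as it is positive. Let $T_1$ be the $p$-th iterate of $\varphi$ at $0$. Then $T_1\le C_1\log N$, where $C_1$ depends only on $p$ and $\Lambda$. If $C_0>C_1$, we obtain $\kappa_{T_1}=0$, and no time in $(T_1,T]$ is contested.

\emph{Step 4: the trajectory follows a cycle.} Let $T_1+p<n\le T$. If $n-I$ contains a free time, then $n$ is silent. Otherwise all times in $n-I$ are silent, so $n$ is free and $\ell_n=\sum_{i\in E}a_ix_{n-i}$. The set of free times thus obeys \eqref{eq:game}. This rule is a deterministic map on $\{0,1\}^p$, so after time $T_2:=T_1+p+2^p$ the set of free times agrees with a cycle. From then on \eqref{eq:contract} applies, and
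\[
|X_T|\le t^{T+1}w_{T+1}\le CN\,(A/\rho')^{T_2}\,(t\rho')^T .
\]
Since $t\rho'<1$, we can choose $C_0>C_1$ so that the right-hand side is at most $N^{9/10}$ for large $N$. This contradicts $\sigma>T$. We conclude that $\{\sigma>T\}\subset G^c\cup H$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rec}}
We use a drift condition over a state-dependent time, in the manner of \cite{MT94}. With $\Lambda_1:=1+\lambda+t^pA$, the definition of the chain gives
\begin{equation}\label{eq:mean}
\E_x[1\vee|X_n|]\le\Lambda_1^n\,(1\vee|x|).
\end{equation}
Let $|x|=N$ be large and $\tau:=\sigma\wedge T$. By \eqref{eq:mean}, $\E_x|X_T|\le N^{L_1}$ for a constant $L_1$. Choose $\theta\in(0,1)$ with $L_1\theta\le(1-\theta)/5$, and put $V(x):=(1\vee|x|)^\theta$. H\"older's inequality and Lemma~\ref{lem:descent} yield
\[
\E_x[V(X_\tau)]\le N^{9\theta/10}+(\E_x|X_T|)^\theta\,\P_x(\sigma>T)^{1-\theta}\le N^{9\theta/10}+2 .
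\]
Choose $\gamma>1$ such that $\gamma^T\le N^{\theta/20}$ for large $N$. There is then a finite set $F\ni\zero$ such that
\[
\E_x[\gamma^\tau V(X_\tau)]\le V(x)\qquad\text{for all }x\notin F .
\]
We iterate this inequality by the strong Markov property. Since $\tau\ge1$ and $V\ge1$, the hitting time $\tau_F$ of $F$ satisfies $\E_x[\gamma^{\tau_F}]\le V(x)$ for $x\notin F$. By \eqref{eq:mean}, the return time to $F$ also has an exponential moment when $x\in F$.

At each visit to $F$, the probability of reaching $\zero$ in $p$ steps is bounded below. Hence $\tau_0$ has an exponential moment from every state. The state $\zero$ is aperiodic, so Kendall's renewal theorem gives geometric ergodicity \cite[Chapter~15]{MT}.

Finally, \eqref{eq:cycleformula}, \eqref{eq:mean} and H\"older's inequality show that, for $0<\theta'<1$,
\[
\E_\pi|X_0|^{\theta'}\le\sum_{n\ge0}\Lambda_1^{n\theta'}\,\P_{\zero}(\tau_0>n)^{1-\theta'} .
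\]
The series converges when $\theta'$ is small. \qed

\section{Proofs of the instability cases}

In both transience proofs below, the chain follows a growing trajectory with summable probabilities of failure. This is the scheme of \cite[Section~4]{CMM3}.

\subsection{Case $\rho\ge1$}\label{sec:unstable}
We prove Theorem~\ref{thm:main}(2) and (3). Let $S$ be a cycle with $\rho_S=\rho\ge1$. Its gaps are at most $p$, so they belong to $E$.

\subsubsection*{Following the cycle}
We start from $\tX_n=z\one_S(n)$ for $n\le0$, where $z$ is a large integer. The corresponding state can be reached from $\zero$. Indeed, as long as the counts vanish outside $S$, the intensity at the times of $S$ is at least $\lambda$. It is therefore enough to prove, for this initial state, that $\P(\tau_0=\infty)>0$ if $\rho>1$, and that $\E[\tau_0]=\infty$ if $\rho=1$.

Put $W_n:=|X_{n-1}|$. Call a time $n$ \emph{good} if either $n\notin S$ and $\tX_n=0$, or $n\in S$ and $\alpha W_n/2\le\tX_n\le AW_n$. All times $n\le0$ are good. For a large constant $z_0\ge2\lambda$, to be fixed before $z$, let
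\[
\tau:=\inf\{n\ge1:\ n\text{ is not good, or }|X_n|<z_0\}\le\tau_0 .
\]
The constants $c,C$ below depend on neither $z_0$ nor $z$. If $1\le n\le\tau$, all times before $n$ are good, and hence
\begin{equation}\label{eq:comparable}
\tX_m\ge\tfrac\alpha2A^{-p}\,W_n\qquad\text{for all }m\in S\cap[n-p,n-1].
\end{equation}
If $n\notin S$, one of these times $m$ lies in $n-I$. Since $K_0\frac\alpha2A^{-p}\ge A$, we get $s_n\le(\lambda-W_n)_+=0$, and $n$ is good. If $n\in S$, all the inhibitory terms vanish, so
\[
s_n=\lambda+\sum_{i\in E}a_i\tX_{n-i}\in[\alpha W_n,\ \lambda+(A-1)W_n].
\]
In that case $n$ is good with conditional probability at least $1-2e^{-cW_n}$, by \eqref{eq:chernoff}.

\subsubsection*{A linear functional}
The Perron--Frobenius theorem provides a periodic sequence of nonzero nonnegative row vectors $v_n$ with $v_n\mathbf B_n=\rho v_{n-1}$. Let $\chi_n:=(\one_S(n),\dots,\one_S(n-p+1))^T$. The vectors in the range of $\mathbf B_n\cdots\mathbf B_{n-p+1}$ vanish outside the support of $\chi_n$, and $v_n$ does not annihilate this range. Hence $v_n\chi_n>0$.

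For $n\in S$, the first coordinate $v_{n,1}$ is positive. Indeed, the solution of \eqref{eq:linear} started from $(1,0,\dots,0)$ at time $n$ is positive at every later time of $S$, so $\rho^pv_{n,1}\ge c\,v_{n+p}\chi_{n+p}>0$.

Put $Z_n:=v_nX_n$ and $b_n:=\one_S(n)v_{n,1}$. We always have $Z_n\le C|X_n|$, and by \eqref{eq:comparable} we have $Z_n\ge c|X_n|$ for $n<\tau$. For $1\le n\le\tau$,
\begin{equation}\label{eq:Z}
Z_n=\rho Z_{n-1}+\lambda b_n+b_n(\tX_n-s_n).
\end{equation}
The last term is conditionally centred, with conditional variance at most $CZ_{n-1}$.

\subsubsection*{Transience when $\rho>1$}
Fix $\rho'\in(1,\rho)$. On $\{\tau\ge n\}$, Chebyshev's inequality shows that, with conditional probability at least $1-C/Z_{n-1}$, the time $n$ is good and $Z_n\ge\rho'Z_{n-1}$. For large $z$, as long as these events occur we have $|X_n|\ge Z_0/C\ge z_0$. Consequently
\[
\P(\tau=\infty)\ge1-\frac C{Z_0}\sum_{n\ge0}(\rho')^{-n},
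\]
which is positive for large $z$.

\subsubsection*{No stationary law when $\rho=1$}
For $n\in S$, on $\{\tau\ge n\}$, the Cauchy--Schwarz inequality bounds the conditional expectation of $Z_n\one_{\{n\text{ not good}\}}$ by $CW_ne^{-cW_n/2}$. We fix $z_0$ so large that this is at most $\lambda b_n$. By \eqref{eq:Z}, the process
\[
Z_{n\wedge\tau}\,\one_{\{n\wedge\tau\text{ is good}\}}
\]
is then a submartingale. It is at most $Cz_0$ on $\{\tau\le n\}$. Thus, for large $z$,
\begin{equation}\label{eq:mass}
\E[Z_n\one_{\{\tau>n\}}]\ge Z_0-Cz_0\ge1\qquad\text{for all }n .
\end{equation}

Suppose that $\E[\tau]<\infty$, and let $Z_n^*:=\max_{k\le n\wedge\tau}Z_k$. A square-integrable martingale $(m_k)$ started at $0$ satisfies $\E[\max_{k\le n}|m_k|]\le3\,\E[\langle m\rangle_n^{1/2}]$, where $\langle m\rangle$ is its predictable bracket \cite[Section~VII-2]{Neveu}. The martingale part of \eqref{eq:Z}, stopped at $\tau$, has bracket at most $C\tau Z_n^*$. Hence
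\[
\E[Z_n^*]\le Z_0+C\,\E[\tau]+C\,\E[\tau]^{1/2}\,\E[Z_n^*]^{1/2}.
\]
It follows that $\sup_nZ_n^*$ is integrable. By dominated convergence, the left-hand side of \eqref{eq:mass} tends to $0$, a contradiction. So $\E[\tau_0]\ge\E[\tau]=\infty$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:resonance}}\label{sec:resonance}
Since $\max I=20$, every gap of a cycle belongs to $E$. By \eqref{eq:game}, a gap $10$ is followed by a gap $12$, and any other gap is followed by a gap $10$. The cycles are thus the translates of $\{0,10\}+22\Z$, and $\rho^{22}=a_{10}a_{12}=1/4$.

\subsubsection*{A growing solution of the skeleton}
We look for a solution of \eqref{eq:skeleton} supported on $\{0,17,21,31,33,39\}+42\Z$. On this set the equations read
\begin{equation}\label{eq:system}
\begin{aligned}
x_{21}&=2x_0-M_4x_{17},& x_{39}&=\tfrac12x_{21}-M_8x_{31}-M_6x_{33},\\
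x_{31}&=\tfrac12x_{21}-M_{14}x_{17},& x_{42}&=2x_{21}-M_{11}x_{31}-M_9x_{33}-M_3x_{39},\\
x_{33}&=\tfrac12x_{21}-M_{16}x_{17}-M_2x_{31},\quad& x_{59}&=\tfrac12x_{42}-M_{20}x_{39}.
\end{aligned}
\end{equation}
Let $R\ge K$ be large, put $\beta:=R-1+R^{-2}$, and choose
\begin{gather*}
M_2=M_3=M_4=M_9=R,\qquad M_{14}=R^2,\qquad M_6=M_{16}=R^2-1,\\
M_8=\beta M_6,\qquad M_{11}=\beta M_9 .
\end{gather*}
Whatever the values of $x_0$ and $x_{17}$, the system \eqref{eq:system} then gives
\begin{equation}\label{eq:rankone}
x_{33}+\beta x_{31}=\frac{x_{21}}{2R^2},\qquad x_{39}=\frac{x_{21}}{2R^2},\qquad x_{42}=\Big(2-\frac1R\Big)x_{21}.
\end{equation}
Thus $x_{39}$, $x_{42}$ and $x_{59}$ are fixed multiples of $x_{21}$. This is the resonance: the small value $x_{17}$ acts on two later times, and the two effects cancel.

Consider the solution $x^*$ with
\[
x^*_{21}=1,\qquad x^*_{31}=\frac1{4R^3},\qquad x^*_{17}=\frac{1/2-x^*_{31}}{R^2},\qquad x^*_0=\frac{1+Rx_{17}^*}2 .
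\]
By \eqref{eq:rankone}, the values $x^*_{33}$, $x^*_{39}$ and $x^*_{42}$ are positive. The ratio $\mu:=x^*_{42}/x^*_0$ tends to $4$ as $R\to\infty$. Choose $M_{20}$ so that $x_{59}^*=\mu x^*_{17}$, which gives $M_{20}\sim2R^2$. Extend $x^*$ by $x^*_{n+42}=\mu x^*_n$.

It remains to make $\ell_n^*:=\sum_ia_ix^*_{n-i}$ negative outside the support. If the residue of $n$ modulo $21$ lies in $I$, the preceding multiple of $21$ achieves this for large $R$. The other times are $10,12,18,38$ modulo $42$. They are inhibited by $x^*_{-3},x^*_{-3},x^*_{17},x^*_{33}$ through the lags $13,15,1,5$ respectively. These lags do not occur in \eqref{eq:system}, so it suffices to take the remaining coefficients $M_1,M_5,M_7,M_{13},M_{15},M_{19}$ large enough. We have obtained a $K$-strong inhibition and a solution $x^*$ of \eqref{eq:skeleton} with $\mu>3$ and $\ell_n^*\ne0$ for all $n$.

\subsubsection*{Transience}
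Let $\xi:=(x^*_{17},\dots,x^*_{-3})$. For a small $\varepsilon>0$, let $\mathcal C_r$ be the set of states which have the same support as $\xi$ and lie within $\varepsilon r$ of $r\xi$. Start the skeleton in $\mathcal C_r$. During $42$ steps, the sums $\sum_ia_ix_{n-i}$ have the same signs as those of $x^*$, and absolute values at least $cr$. So \eqref{eq:system} applies, and by \eqref{eq:rankone} the final state is exactly $r'\xi$ for some $r'\ge2r$.

Fix $\varepsilon'\in(0,\varepsilon)$ small compared with $c/\sum_i|a_i|$. The skeleton is Lipschitz and the intensities are $O(r)$. By Chebyshev's inequality, for large $r$ the chain stays within $\varepsilon'r$ of this trajectory during the $42$ steps with probability at least $1-C/r$. If $\varepsilon'$ is small enough, the chain then vanishes at exactly the same times as the skeleton, avoids $\zero$, and ends in $\mathcal C_{r'}$. Starting from $\mathcal C_r$, it therefore never visits $\zero$ with probability at least $1-\sum_{k\ge0}C/(2^kr)$. This is positive for large $r$.

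Finally, the integer point nearest to $r\xi$ can be reached from $\zero$ when $r$ is large. Take a very large count at time $-21$, the required counts at times $-3$, $0$ and $17$, and zeros elsewhere. The intensity is positive at each of these four times. \qed

\section{Heavy tails: proof of Theorem~\ref{thm:tails}}\label{sec:tails}

Here $E=\{1,2,3,7\}$ and $I=\{4,5,6,8\}$.

\subsection{The cycles}
Suppose that a cycle $S$ has all its gaps in $E$. They cannot all be at most $3$, since $S$ would then meet $m+\{4,5,6\}$ for $m\in S$. After a translation, $-7$ and $0$ are thus consecutive elements of $S$. The rule \eqref{eq:game} gives $1\notin S$ and $2,3\in S$. But $\{0,2,3\}+I=\{4,\dots,11\}$, so the next gap is at least $9$, a contradiction. Hence $\rho=0$, and part (1) follows from Proposition~\ref{prop:rec} as soon as $K\ge K_0$.

\subsection{A solution of the skeleton}
We look for a solution of \eqref{eq:skeleton} supported on $\{0,2,3\}+7\Z$, with
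\[
x^*_0=1,\qquad x^*_2=u=U/M_8,\qquad x^*_3=v=V/M_6,\qquad x^*_{n+7}=\mu x^*_n .
\]
The equations at times $7$, $3$ and $2$ can be written as
\[
\mu=a_7-\frac{M_4}{M_6}V-\frac{M_5}{M_8}U,\qquad U=\mu(a_3+a_1u-v)+a_7v,\qquad V=\mu(a_2-u)+a_7u .
\]
Substituting the first equation in the other two gives a fixed point problem for $(U,V)$. As $K\to\infty$, the corresponding map tends to the constant $(a_7a_3,a_7a_2)$, uniformly on compact sets and over $K$-graded inhibitions. For large $K$, Brouwer's theorem provides a fixed point near this constant, with $u,v,\mu>0$.

Each of the times $4,5,6,8$ receives an inhibition at least $K$ from $x_0^*$, and a bounded excitation. So $\sum_ia_ix^*_{n-i}<0$ outside the support, and $x^*$ solves \eqref{eq:skeleton}. Put $g:=t\mu^{1/7}$, and choose $t_0>1$ such that $g\ge\sqrt t$ for $t\ge t_0$. The sequence $(t^nx^*_n)$ grows at the exponential rate $g>1$, which proves part (2).

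\subsection{Following this solution}
The coefficients of the process are $g^ib_i$, where $b_i:=\mu^{-i/7}a_i$. The sequence $y^*_n:=\mu^{-n/7}x_n^*$ is $7$-periodic and solves the skeleton with coefficients $b_i$. Below, $c$, $C$, $\Gamma$ and $\delta_0$ do not depend on $t$ or $\lambda$, whereas $z$ is a fixed number, large in terms of all the parameters. Put
\[
\nu_n:=(zg^n)^{-1/2},\qquad y_n:=\nu_n^2\tX_n,\qquad D_n:=\max_{0\le i\le7}|y_{n-i}-y^*_{n-i}| .
\]
We have $\nu_n^2s_n=(\lambda\nu_n^2+\sum_ib_iy_{n-i})_+$, and hence
\begin{equation}\label{eq:lip}
|\nu_n^2s_n-y_n^*|\le CD_{n-1}+\nu_n\qquad(n\ge1).
\end{equation}
Moreover, there is $\delta_0\in(0,1/2)$ such that $s_n=0$ whenever $y_n^*=0$ and $D_{n-1}\le\delta_0$.

For $-7\le n\le0$, let $\tX_n$ be the integer nearest to $\nu_n^{-2}y_n^*$. This state can be reached from $\zero$ in eight steps, without returning to $\zero$. Indeed, along this path the times $-7,-5,-4$ receive no inhibition, and the intensity at time $0$ is equivalent to $z$ as $z\to\infty$.

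\emph{Step 1: steering.} Fix $n_1\ge1$. We require that
\begin{equation}\label{eq:tube}
|y_n-y_n^*|\le g^{-4}\nu_n\qquad\text{for }-7\le n\le n_1 .
\end{equation}
This holds for $n\le0$ when $z$ is large. If it holds before time $n$, then $D_{n-1}\le g^{-4}\nu_{n-8}=\nu_n\le\delta_0$. When $y^*_n=0$, it then holds at time $n$ as well. When $y^*_n>0$, at least $g^{-4}/\nu_n$ integer values of $\tX_n$ satisfy \eqref{eq:tube}. By \eqref{eq:lip} they lie within $C\sqrt{s_n}$ of $s_n$, and $s_n$ is of order $\nu_n^{-2}$. By Stirling's formula, each of them has probability at least $c\nu_n$. So \eqref{eq:tube} has probability at least $(cg^{-4})^{n_1}$, and it implies $D_{n_1}\le\nu_{n_1}$.

\emph{Step 2: typical fluctuations.} For $n>n_1$ we only require that $|\tX_n-s_n|\le\sqrt{2s_n}$, which has conditional probability at least $1/2$. While $D_{n-1}\le\delta_0$, this and \eqref{eq:lip} give $D_n\le C(D_{n-1}+\nu_n)$. For some $\Gamma\ge2$, we obtain by induction
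\[
D_n\le\Gamma^{n-n_1}\nu_{n_1}\le z^{-1/2}\le\delta_0\qquad\text{for }n_1\le n\le n_2:=n_1+\Big\lfloor\frac{n_1\log g}{2\log\Gamma}\Big\rfloor .
\]
Since $y^*=1$ on $7\Z$, the chain then avoids $\zero$ up to time $n_2$, and $|X_{n_2}|\ge zg^{n_2-7}/2$.

We have $n_1\log g\le2n_2\log\Gamma$. The event described in the two steps therefore has probability at least
\[
(cg^{-4})^{n_1}2^{-n_2}\ge e^{-C_2n_2},
\]
where $C_2$ does not depend on $t$ or $\lambda$. By \eqref{eq:cycleformula},
\[
\E_\pi|X_0|^\theta\ge c'\,e^{(\theta\log g-C_2)n_2},
\]
with $c'>0$ independent of $n_1$. Letting $n_1\to\infty$ shows that this moment is infinite for $\theta>C_2/\log g$, and in particular for $\theta>2C_2/\log t$. Under $\pi$ the eight coordinates of $X_0$ have the same law, so part (3) follows. \qed

\appendix

\section{Proof of a technical lemma}

\begin{lemma}\label{lem:poisson}
Let $\Pi$ be a Poisson process of rate one, $\eta\in(0,1]$ and $L>0$. For all large $N$, with probability at least $1-N^{-2}$,
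\[
|\Pi(u)-\Pi(v)-(u-v)|\le\eta|u-v|+\log^2N\qquad\text{for all }u,v\in[0,N^L].
\]
\end{lemma}

\begin{proof}
For $Y\sim\mathcal P(s)$ and $y>0$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\P(|Y-s|\ge y)\le2\exp\Big(-\frac{y^2}{2(s+y)}\Big).
\end{equation}
Take $y=\eta s+\frac12\log^2N$. Then $y/(s+y)\ge\eta/2$, so the right-hand side is at most $2\exp(-\frac\eta8\log^2N)$. A union bound proves the required inequality, with $\frac12\log^2N$ in place of $\log^2N$, for all integers $u,v\le N^L+1$. Since $\Pi$ is nondecreasing, passing to real $u,v$ costs only an additive constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABB} C. Aubrun, M. Benzaquen and J.-P. Bouchaud. On Hawkes processes with infinite mean intensity. arXiv:2112.14161.

\bibitem{AA} S. Aubry and G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. \emph{Physica D} 43 (1990), 199--219.

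\bibitem{BK} B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

\bibitem{Bramson} M. Bramson. A stable queueing network with unstable fluid model. \emph{Ann. Appl. Probab.} 9 (1999), 818--853.

\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24 (1996), 1563--1588.

\bibitem{CGMT} M. Costa, C. Graham, L. Marsalle and V. C. Tran. Renewal in Hawkes processes with self-excitation and inhibition. \emph{Adv. Appl. Probab.} 52 (2020), 879--915.

\bibitem{CMM2} M. Costa, P. Maillard and A. Muraro. (Almost) complete characterization of stability of a discrete-time Hawkes process with inhibition and memory of length two. \emph{J. Appl. Probab.} 61 (2024); arXiv:2305.08498.

\bibitem{CMM3} M. Costa, P. Maillard and A. Muraro. Stability of discrete-time Hawkes process with inhibition: towards a general condition. arXiv:2409.01660. Statement numbers refer to the arXiv version.

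\bibitem{DMW} J. A. Duffy, S. Mavroeidis and S. Wycherley. Stationarity with occasionally binding constraints. arXiv:2307.06190.

\bibitem{Golomb} S. W. Golomb. A mathematical investigation of games of ``take-away''. \emph{J. Combin. Theory} 1 (1966), 443--458.

\bibitem{Hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58 (1971), 83--90.

\bibitem{LZ} Y. Lu and F. Zhu. Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

\bibitem{MT94} S. P. Meyn and R. L. Tweedie. State-dependent criteria for convergence of Markov chains. \emph{Ann. Appl. Probab.} 4 (1994), 149--168.

\bibitem{MT} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}, second edition. Cambridge University Press, 2009.

\bibitem{MP} I. Mikl\'os and L. Post. Superpolynomial period lengths of the winning positions in the subtraction game. arXiv:2312.02426.

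\bibitem{Neveu} J. Neveu. \emph{Discrete-Parameter Martingales}. North-Holland, 1975.

\bibitem{Pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18 (1990), 698--712.

\bibitem{RL} M. B. Raad and E. L\"ocherbach. Stability for Hawkes processes with inhibition. \emph{Electron. Commun. Probab.} 25 (2020), paper no.~33.

\end{thebibliography}

\end{document}
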